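# A sharp limit on the order gained by a three-step method for smooth equations of finite nonlinear rank

Claude

*Autonomous unpublished manuscript*

**Abstract** A correction using the derivative at the Newton point raises the order of an iterative method from $p\ge2$ to $p+2$. We determine how much more it can guarantee for a fixed operator $F$ between Banach spaces. Let $F$ be of class $C^{m+1}$ with invertible derivative, and affine up to a map into an $m$-dimensional space. The last condition is automatic in $\mathbb R^m$. For all solutions of $F(x)=y$ in an open dense set, either $F$ is locally a shear, which Newton's method inverts in two steps, or the best one-step order valid for all inner methods of order $p$ is $\min\{p+g,2p\}$ with $2\le g\le m+1$. All these values of $g$ occur. In $\mathbb R^d$, we identify the $C^\infty$ operators with $g=d+1$ locally as transition maps of differential equations with a jumping nonlinearity. On them Newton's method has exact order $d+1$ for an open set of right-hand sides, from nearby initial points off a hyperplane. If the derivative is only Lipschitz, the limit fails already in the plane.

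**Keywords** Newton-type method · Local convergence · Lower error bounds · Computational order of convergence · Relative nullity

**Mathematics Subject Classification** 65J15 · 65H10 · 49M15 · 41A25

## 1 Introduction

Let $\mathcal B_1,\mathcal B_2$ be real Banach spaces and let $\Omega\subseteq\mathcal B_1$ be open. Throughout, $F:\Omega\to\mathcal B_2$ is continuously Fréchet-differentiable and $F'(x)$ is invertible for each $x\in\Omega$. Every $\alpha^*\in\Omega$ solves an equation

$$F(x)=y, \tag{1.1}$$

namely the one with $y=F(\alpha^*)$. Cordero et al. [2] proposed the method

$$\begin{aligned}\beta_n&=\alpha_n-F'(\alpha_n)^{-1}(F(\alpha_n)-y),\\ \gamma_n&=\varphi(\alpha_n,\beta_n),\\ \alpha_{n+1}&=\gamma_n-F'(\beta_n)^{-1}(F(\gamma_n)-y),\end{aligned}\tag{1.2}$$

which has order $p+2$ for smooth systems when the inner step $\varphi$ has order $p\ge2$. Argyros and George [1] studied (1.2) in Banach space under conditions on $F'$ only. Assuming of $\varphi$ just continuity and an error bound, they obtained an estimate

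$$\|\alpha_{n+1}-\alpha^*\|\le g_3(\|\alpha_n-\alpha^*\|)\,\|\alpha_n-\alpha^*\| \tag{1.3}$$

in a ball, and left the order to be measured by the computational order of convergence (COC) [11].

We ask how small $g_3$ can be made for a *given* operator. At a specially chosen solution there is no limit, as $F(x)=x+x^k$ at $0$ shows. One might expect that at a typical solution the correction gains exactly two orders. This is not always so.

*Example 1.1* Consider the double-covering map $F(z)=z^2/|z|$ on $\mathbb R^2\setminus\{0\}=\mathbb C\setminus\{0\}$. Rotations and dilations reduce every $y\neq0$ to $y=1$, and we take $\alpha^*=1$. For $\alpha=re^{i\theta}$ we have $F'(\alpha)\alpha=F(\alpha)$, so the Newton point is

$$\beta=F'(\alpha)^{-1}1=e^{i\theta}\left(\cos2\theta-\tfrac i2\sin2\theta\right)=\cos^3\theta-i\sin^3\theta .$$

Its distance from $\alpha^*$ has the usual size $\theta^2$. However, $F'$ depends only on the argument, and $\tan\arg\beta=-\tan^3\theta$. Hence $F'(\beta)-F'(\alpha^*)=O(\theta^3)$. For every nonzero right-hand side, (1.2) has order $p+3$ when $p\ge3$, and Newton's method itself converges cubically.

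Our aim is to find the full extent of this phenomenon. Theorem 2.1 gives matching upper and lower error bounds at generic solutions for each sufficiently smooth operator of finite nonlinear rank. In $\mathbb R^d$ the gain is at most $d+1$ unless the operator is locally a shear. Theorem 2.3 attains this bound and classifies the extremal operators. Theorem 2.4 shows that no such bound follows from conditions of the type used in [1].

Work after [2] has established classical orders of such methods with fewer derivatives [8,10]. Related scalar compositions are studied in [3], and unusual rates of Newton's method under weak smoothness in [6]. Rayleigh quotient iteration [9] is the best known case in which structure makes a Newton-like method cubic. We know of no earlier bound on the gain for a fixed operator. Two tools below come from differential geometry: the straightness of relative nullity leaves [5] and the stabilization of osculating spaces [4]. We prove both in the form needed. The bound $d+1$ is analogous to Landsberg's theorem [7] that a line osculating a $d$-dimensional analytic variety to order $d+1$ at a general point lies in it.

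Section 2 contains the theorems and their proofs. Section 3 contains examples, including one in each dimension $d\ge2$ on which the fifth and sixth order methods of [2] have orders $(d+1)^2$ and $d^2+4d+1$.

## 2 Local convergence analysis

We write $\alpha,\beta,\gamma,\alpha^+$ for one step of (1.2) and put $e=\alpha-\alpha^*$. The notation $A\asymp B$ means that $|A|/|B|$ lies between two positive constants. A quantity has *order* $q$ if it is $O(\|e\|^q)$ as $\alpha\to\alpha^*$, and *exact order* $q$ if in addition it is not $o(\|e\|^q)$. The orders of $\varphi$ and of (1.2) are those of $\gamma-\alpha^*$ and $\alpha^+-\alpha^*$.

A *sequence* converging to $\alpha^*$ has exact order $q>1$ if $\|\alpha_{n+1}-\alpha^*\|\asymp\|\alpha_n-\alpha^*\|^q$ for $n\ge1$. Its COC then tends to $q$.

With $z=\gamma-\alpha^*$, the last substep gives

$$F'(\beta)(\alpha^+-\alpha^*)=(F'(\beta)-F'(\alpha^*))z-\big(F(\gamma)-y-F'(\alpha^*)z\big). \tag{2.1}$$

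We therefore say that $F$ has *gain* $g$ at $\alpha^*$ if $F'(\beta)-F'(\alpha^*)$ has exact order $g$. The gain is unchanged by invertible affine maps of the domain and range.

The operator $F$ has *nonlinear rank at most* $m$ if $F=L+H$, where $L$ is bounded and linear and $H$ takes values in a translate of an $m$-dimensional subspace $W$. This covers all systems in $\mathbb R^m$, and Hammerstein equations with kernels of rank $m$.

We call $F$ a *shear* on a ball if, there,

$$F(x)=y_0+A(x+h(x)),$$

where $A$ is invertible and linear, $h$ takes values in a closed subspace $Z$, and $h'(x)Z=0$. The model is $(u,v)\mapsto(u,v+h(u))$. For a shear we have $\beta-\alpha^*\in Z$. Hence $F'(\beta)=F'(\alpha^*)$, and a second Newton step gives $\alpha^*$ exactly.

**Theorem 2.1** *Let $m\ge1$ and let $F\in C^{m+1}$ have nonlinear rank at most $m$. There is an open dense set $\Omega'\subseteq\Omega$ such that each $\alpha^*\in\Omega'$ satisfies exactly one of the following.*

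*(i) $F$ is a shear near $\alpha^*$.*

*(ii) $F$ has the same integer gain $g$ at all points near $\alpha^*$, and*

$$2\le g\le m+1. \tag{2.2}$$

*In case (ii), let $p\ge2$. For every $\varphi$ of order $p$, method (1.2) has order $\min\{p+g,2p\}$. This order is exact for the inner step*

$$\varphi(\alpha,\beta)=N^j(\alpha)+\|F(\alpha)-y\|^p\,v, \tag{2.3}$$

*where $N$ is the Newton map, $2^j>p$, and $v$ is any vector in a certain open dense subset of $\mathcal B_1$.*

*Proof* **Step 1: the set $\Omega'$.** Since $H'(x)$ maps into $W$, the $m$-dimensional space

$$V=\{v:Lv\in W\}=F'(x)^{-1}W$$

does not depend on $x$. Write $F''(x)v$ for the operator $F''(x)(v,\cdot)$ and put

$$K(x)=\{v\in V:F''(x)v=0\}.$$

Let $G$ be the local inverse of $F$, and let $T_j(x)=G^{(j)}(F(x))$ for $2\le j\le m+1$. Differentiating $y=LG(y)+H(G(y))$ shows that $T_j(x)$ takes values in $V$. Let $V_j(x)$ be the span of the values of $T_2(x),\dots,T_j(x)$, and let $V_1=\{0\}$.

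The integers $\dim F''(x)V$, $\dim V_j(x)$ and $\dim F''(x)V_j(x)$ are bounded and lower semicontinuous in $x$. They are therefore all locally constant on an open dense set $\Omega'$. Fix $\alpha^*\in\Omega'$ and a complement $K'$ of $K(\alpha^*)$ in $V$. Choose a ball $U$ about $\alpha^*$ on which these integers are constant and $V=K(x)\oplus K'$. We shrink $U$ when necessary.

**Step 2: $F'$ is constant along $K$.** We claim that

$$F'(a+k)=F'(a)\qquad\text{if } a,\ a+k\in U \text{ and } k\in K(a). \tag{2.4}$$

This is clear if $K=\{0\}$ or $K=V$ on $U$. Otherwise $m\ge2$, so $F\in C^3$, and $K(x)$ is the kernel of a $C^1$ family of linear maps on $V$ of constant rank. The projection $Y(x)$ of $k$ onto $K(x)$ along $K'$ is then a $C^1$ vector field, and $Y'(x)$ takes values in $K'$. Differentiating $F''(x)(Y(x),u)=0$ in a direction $v$ gives

$$F'''(v,Y,u)+F''(Y'v,u)=0.$$

The choice $u=Y(x)$ gives $F'''(v,Y,Y)=0$ for all $v$. The choice $v=Y(x)$ then gives $F''(Y'Y,u)=0$ for all $u$. Thus $Y'Y\in K(x)\cap K'=\{0\}$. The integral curve of $Y$ through $a$ is therefore the line $a+tk$. The derivative of $F'$ along it is $F''Y=0$, which proves (2.4).

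Now write $z\in V$ as $z=k+z'$ with $k\in K(\alpha^*)$ and $z'\in K'$. By (2.4),

$$F'(\alpha^*+z)-F'(\alpha^*)=F'(\alpha^*+k+z')-F'(\alpha^*+k)=F''(\alpha^*)z'+o(\|z'\|).$$

The map $F''(\alpha^*)$ is injective on the finite-dimensional space $K'$. Consequently, as $z\to0$ in $V$,

$$F'(\alpha^*+z)-F'(\alpha^*)=F''(\alpha^*)z+o(\|F''(\alpha^*)z\|). \tag{2.5}$$

**Step 3: the case $V_{m+1}(\alpha^*)\not\subseteq K(\alpha^*)$.** Let $g$ be the least index with $V_g(\alpha^*)\not\subseteq K(\alpha^*)$. It satisfies (2.2), and the same index is obtained at every point of $U$. We have

$$F'(\alpha)(\beta-\alpha^*)=H'(\alpha)e-H(\alpha)+H(\alpha^*)\in W,$$

so $\beta-\alpha^*\in V$. With $\eta=F(\alpha)-y$ we also have $\beta=G(y+\eta)-G'(y+\eta)\eta$. Taylor's formula gives

$$\beta-\alpha^*=-\sum_{j=2}^{g}\frac{j-1}{j!}\,T_j(\alpha^*)\eta^j+o(\|\eta\|^g).$$

The map $F''(\alpha^*)$ annihilates the terms with $j<g$. Since $\eta=F'(\alpha^*)e+o(\|e\|)$, (2.5) yields

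$$F'(\beta)-F'(\alpha^*)=P(e)+o(\|e\|^g),\qquad P(e)=-\frac{g-1}{g!}F''(\alpha^*)\big[T_g(\alpha^*)(F'(\alpha^*)e)^g\big]. \tag{2.6}$$

The homogeneous polynomial $P$ is nonzero by polarization. Hence the gain is $g$.

**Step 4: the case $V_{m+1}(\alpha^*)\subseteq K(\alpha^*)$.** We first note a fact valid at every $\alpha^*\in\Omega'$.

$(\mathcal S)$ If $V_j(\alpha^*)=V_{j+1}(\alpha^*)$ for some $j\le m$, then $V_j$ is constant near $\alpha^*$ and equals $V_{m+1}$.

Indeed, $V_j=V_{j+1}$ on $U$. Near $\alpha^*$, the space $V_j(x)$ has a $C^1$ basis consisting of vectors $T_i(x)(\eta_1,\dots,\eta_i)$ with $i\le j$ and fixed arguments. Their derivatives lie in $V_{j+1}(x)=V_j(x)$. Along each segment the basis thus solves a linear differential system, so its span is constant. The higher derivatives of $G$ then take values in the same space. This proves $(\mathcal S)$.

If no such $j$ exists, the chain $V_1\subset\dots\subset V_{m+1}$ is strictly increasing and $V_{m+1}=V$. In either case $Z=V_{m+1}(x)$ is constant on $U$. Since $\dim F''(x)V_{m+1}(x)$ is constant, $Z\subseteq K(x)$ on $U$. With $A=F'(\alpha^*)$, it follows that $F'(x)=A$ on $Z$. Therefore

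$$F''(x)(u,v)=-F'(x)\,T_2(x)(F'(x)u,F'(x)v)\in AZ .$$

The map $h(x)=A^{-1}(F(x)-y)-(x-\alpha^*)$ vanishes at $\alpha^*$ together with its derivative, and $h''$ takes values in $Z$. So $h$ takes values in $Z$. Also $h'(x)Z=0$, and thus $F$ is a shear. Cases (i) and (ii) exclude each other because $F'(\beta)=F'(\alpha^*)$ for a shear.

**Step 5: the order in case (ii).** By (2.1) and (2.6), with $z=\gamma-\alpha^*$,

$$F'(\beta)(\alpha^+-\alpha^*)=P(e)z-\tfrac12F''(\alpha^*)(z,z)+o\big(\|e\|^g\|z\|+\|z\|^2\big).$$

This gives the order $\min\{p+g,2p\}$.

For exactness, choose $e_0$ with $P(e_0)\ne0$ and $\|F'(\alpha^*)e_0\|=1$, and let $e=te_0$ with $t\downarrow0$. For (2.3) we have $z=t^pv+o(t^p)$. The coefficient of $t^{\min\{p+g,2p\}}$ is $P(e_0)v$ if $p>g$. It is $-\frac12F''(\alpha^*)(v,v)$ if $p<g$, and the sum of the two if $p=g$. In each case it is a nonzero polynomial in $v$, so it is nonzero on an open dense set. □

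All our constructions use operators whose derivative depends on one scalar function. Let $I$ be a compact interval. Let $\ell:I\to(\mathbb R^d)^*$ and $b:I\to\mathbb R$ be Lipschitz, and let $\xi:I\to\mathbb R^d$ be bounded and measurable. Let $D\subset\mathbb R^d$ be bounded and open.

$(\mathcal C)$ For each $x\in D$, the function $t\mapsto\ell(t)x-b(t)$ has a zero $\theta(x)$ in the interior of $I$, and its difference quotients are bounded below by a positive constant independent of $x$.

Let the invertible matrix $M(t)$ and the vector $c(t)$ solve

$$M'=M\xi\ell,\qquad c'=-M\xi b, \tag{2.7}$$

and define

$$F(x)=M(\theta(x))\,x+c(\theta(x)). \tag{2.8}$$

For $\alpha^*\in D$ and $y=F(\alpha^*)$, put

$$\theta^*=\theta(\alpha^*),\qquad X(s)=M(s)^{-1}(y-c(s)),\qquad r(s)=\ell(s)X(s)-b(s).$$

**Lemma 2.2** *Under $(\mathcal C)$, the derivative $F'(x)=M(\theta(x))$ is Lipschitz, and $X'=-\xi r$. Near $\theta^*$, the quotient $r(s)/(s-\theta^*)$ lies between two positive constants. For $\alpha$ near $\alpha^*$,*

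$$\beta-\alpha^*=-\int_{\theta^*}^{\theta(\alpha)}\xi(s)r(s)\,ds,\qquad \theta(\beta)-\theta^*\asymp\int_{\theta^*}^{\theta(\alpha)}\ell(\theta^*)\xi(s)\,r(s)\,ds. \tag{2.9}$$

*Suppose also that the data are $C^\infty$, that $\ell(\theta^*)\neq0$ and $\xi(\theta^*)\ne0$, and that $s\mapsto\ell(\theta^*)\xi(s)$ vanishes at $\theta^*$ to order exactly $k\ge0$. Then the gain at $\alpha^*$ is $k+2$.*

*Proof* By $(\mathcal C)$, $\theta$ is Lipschitz. By (2.7),

$$F(x')-F(x)-M(\theta(x))(x'-x)=\int_{\theta(x)}^{\theta(x')}M(s)\xi(s)(\ell(s)x'-b(s))\,ds=O(\|x'-x\|^2).$$

This gives the formula for $F'$. The Newton equation becomes $M(\theta(\alpha))\beta+c(\theta(\alpha))=y$, that is, $\beta=X(\theta(\alpha))$.

From (2.7) we get $X'=-\xi r$, with $X(\theta^*)=\alpha^*$ and $r(\theta^*)=0$. Hence $X(s)-\alpha^*=O((s-\theta^*)^2)$, and

$$r(s)=\ell(s)\alpha^*-b(s)+O((s-\theta^*)^2).$$

This proves the claim about $r$ and the first part of (2.9). The second part follows because $(\mathcal C)$ gives

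$$\theta(\beta)-\theta^*\asymp\ell(\theta^*)\beta-b(\theta^*)=\ell(\theta^*)(\beta-\alpha^*).$$

Under the additional hypotheses, $M'(\theta^*)\ne0$ and $\theta'(\alpha^*)\ne0$. Therefore $\|F'(\beta)-F'(\alpha^*)\|\asymp\theta(\beta)-\theta^*\asymp(\theta(\alpha)-\theta^*)^{k+2}$, and the gain is $k+2$. □

Next, let $\mathcal L$ be a monic linear differential operator of order $d$ on $[t_0,t_1]$. Let its coefficients and the functions $a,b$ be $C^\infty$, with $a$ nowhere zero. Consider

$$\mathcal Lu=a(t)\max\{u-b(t),0\}. \tag{2.10}$$

Its *transition map* sends the Cauchy data $(u,\dots,u^{(d-1)})$ at $t_0$ to those at $t_1$. We call the initial data *simple* if $u-b$ has exactly one zero, this zero is interior, and $u'-b'>0$ there. Simple data form an open set.

**Theorem 2.3** *(a) On the simple data, the transition map of (2.10) is $C^\infty$, has invertible derivative, and has gain $d+1$ at every point $\alpha^*$. Newton's sequence has exact order $d+1$ for every $\alpha_0$ near $\alpha^*$ outside a hyperplane.*

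*(b) Conversely, let $\mathcal B_1=\mathcal B_2=\mathbb R^d$ and $F\in C^\infty$. Suppose that $F$ has gain $d+1$ at a point $\alpha^*$ of the set $\Omega'$ constructed above with $m=d$. Then, near $\alpha^*$ and up to invertible affine maps of the domain and range, $F$ is the transition map of an equation (2.10) on simple data.*

*Proof* For smooth $\ell,\xi$ on an interval, consider the conditions

$$\ell^{(i)}\xi=0\quad(0\le i\le d-2),\qquad \ell^{(d-1)}\xi=-a\neq0. \tag{2.11}$$

Repeated differentiation shows that (2.11) is equivalent to

$$\ell\xi^{(j)}=0\quad(0\le j\le d-2),\qquad \ell\xi^{(d-1)}=(-1)^da\ne0. \tag{2.12}$$

It also shows that $\ell^{(i)}\xi^{(j)}$ is $0$ for $i+j\le d-2$ and $\pm a$ for $i+j=d-1$. In particular, either set of conditions makes $\ell,\dots,\ell^{(d-1)}$ linearly independent.

(a) Let $\ell(t)x$ be the solution of $\mathcal Lu=0$ with initial data $x$. Define $\xi$ by (2.11), and $M,c$ by (2.7) on $[t_0,t_1]$. Near simple data, $(\mathcal C)$ holds on a small interval around the crossing time. Define $F$ by (2.8).

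The solution $u$ of (2.10) with initial data $x$ equals $\ell(t)x$ for $t\le\theta(x)$. Form $X$ with $y=F(x)$, and put $\tilde u=\ell X$. From $X'=-\xi r$ and (2.11),

$$\tilde u^{(i)}=\ell^{(i)}X\quad(i\le d-1),\qquad \mathcal L\tilde u=a(\tilde u-b).$$

Since $X(\theta(x))=x$, the functions $u$ and $\tilde u$ have the same Cauchy data at $\theta(x)$. They solve the same linear equation afterwards, so they agree there. The data at $t_1$ are thus the numbers

$$\ell^{(i)}(t_1)M(t_1)^{-1}(F(x)-c(t_1)),\qquad 0\le i\le d-1.$$

They form an invertible affine function of $F(x)$.

By (2.12) and Lemma 2.2, the gain is $d+1$. For Newton's sequence put $\delta_n=\theta(\alpha_n)-\theta^*$. Then (2.9) gives

$$\delta_{n+1}\asymp\delta_n^{d+1},\qquad \|\alpha_{n+1}-\alpha^*\|\asymp\delta_n^2 .$$

This proves exact order $d+1$ unless $\delta_0=0$, that is, unless $\ell(\theta^*)\alpha_0=b(\theta^*)$.

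(b) By Step 3, $V_d\subseteq K$ and $V_{d+1}\not\subseteq K$. By $(\mathcal S)$, the chain $V_1\subset\dots\subset V_{d+1}$ is strictly increasing. Hence $K(x)$ is a hyperplane near $\alpha^*$.

Choose $v\notin K(\alpha^*)$ and put $x_t=\alpha^*+tv$. Let $\ell(t)$ be the functional with kernel $K(x_t)$ and $\ell(t)v=-1$. Set

$$b(t)=\ell(t)x_t,\qquad M(t)=F'(x_t),\qquad c(t)=F(x_t)-M(t)x_t .$$

The derivative of $\ell(t)\alpha^*-b(t)$ at $t=0$ is $1$, so $(\mathcal C)$ holds locally. Since $x-x_{\theta(x)}\in K(x_{\theta(x)})$, (2.4) gives (2.8). The nonzero operator $M'(t)=F''(x_t)v$ vanishes on $\ker\ell(t)$. Thus $M'=M\xi\ell$ for a smooth $\xi\ne0$, and $c'=-M'x_t=-M\xi b$.

The gain is $d+1$ at all nearby points. By (2.9) and Lemma 2.2, $s\mapsto\ell(t)\xi(s)$ therefore vanishes to order exactly $d-1$ at $s=t$, for every small $t$. This is (2.12), which defines $a$ and implies (2.11). The components of $\ell$ have nonzero Wronskian, so they form a fundamental system of a monic operator $\mathcal L$ of order $d$.

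Take a short interval $[-t_1,t_1]$ and $x$ near $\alpha^*$. Define $u=\ell x$ before $\theta(x)$ and $u=\ell X$ afterwards, where $y=F(x)$. The function $u-b$ has positive derivative at $\theta(x)$ and has the sign of $t-\theta(x)$. By the computation in (a), $u$ solves (2.10) with simple data. Its data at $-t_1$ and at $t_1$ are invertible affine functions of $x$ and of $F(x)$, respectively. □

**Theorem 2.4** *There is an operator $F$ on an open rectangle in $\mathbb R^2$, with invertible Lipschitz derivative, which is not a shear on any ball and satisfies*

$$F'(\beta)-F'(\alpha^*)=O(\|\alpha-\alpha^*\|^q)\qquad\text{for every }\alpha^*\text{ and every }q. \tag{2.13}$$

*At every solution, (1.2) has order $2p$ for every $p\geq2$ and every $\varphi$ of order $p$. From nearby initial points off a line, Newton's method never terminates, and $\|\alpha_{n+2}-\alpha^*\|=O(\|\alpha_n-\alpha^*\|^q)$ for every $q$.*

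*Proof* Choose inductively disjoint compact nowhere dense sets $E_1,E_2,\ldots\subset[0,1]$ of positive measure. Do this so that every subinterval contains one of them with odd index and one with even index. Put

$$\nu_1=1,\qquad \nu_n=\exp\big(-1/\operatorname{dist}(E_n,E_1\cup\dots\cup E_{n-1})\big)\quad(n\ge2),$$

and define

$$\mu=\sum_{n\text{ even}}\nu_n\mathbf 1_{E_n},\qquad \lambda(t)=\int_0^t\sum_{n\text{ odd}}\nu_n\mathbf 1_{E_n}(s)\,ds .$$

The function $\lambda$ is strictly increasing and $1$-Lipschitz. If $s\in E_n$, $s'\in E_j$ and $j\ne n$, then

$$\nu_n\nu_j\le\nu_{\max\{n,j\}}\le \exp(-1/|s-s'|).$$

Integrating over $s'$ between $s$ and $t$ gives

$$\mu(s)\,|\lambda(s)-\lambda(t)|\le|s-t|\exp(-1/|s-t|). \tag{2.14}$$

Take $I=[0,1]$, $D=(-\frac14,\frac14)\times(\frac14,\frac34)$, and

$$\ell(t)x=\lambda(t)x_1-x_2,\qquad b(t)=-t,\qquad \xi(s)=\mu(s)\,(1,\lambda(s))^T .$$

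Condition $(\mathcal C)$ holds, and $\ell(t)\xi(s)=\mu(s)(\lambda(t)-\lambda(s))$. Define $F$ by (2.7) and (2.8).

By (2.9) and (2.14), $\theta(\beta)-\theta^*=O(\|e\|^q)$ for every $q$. This proves (2.13). The order $2p$ follows from (2.1), and the bound for two Newton steps follows from the first part of (2.9).

The second integrand in (2.9) is nonpositive, and it is negative on a set of positive measure in every small interval near $\theta^*$. Hence $\theta(\alpha)\ne\theta^*$ implies $\theta(\beta)\ne\theta^*$. Newton's method therefore never terminates from such a point. In particular, $F$ is nowhere a shear. □

*Remark 2.5* (a) Taking $v$ small in (2.3) gives an inner step that satisfies, near $\alpha^*$, the error condition of [1] with $g_2(t)=t^{p-1}$. Thus in case (ii) the best function $g_3$ in (1.3) for this class of inner steps satisfies

$$g_3(t)\asymp t^{\min\{p+g,2p\}-1}\qquad(t\downarrow0).$$

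(b) Every gain in (2.2) occurs on an open set, in every Banach space of dimension at least $m$. Split off a subspace $\mathbb R^{g-1}$, use a transition map on it, and use the identity on a closed complement. In particular, no bound independent of $m$ holds in infinite dimension.

(c) Gains above two require special structure. Let $F\in C^2$ and $\Gamma_u=F'(\alpha^*)^{-1}F''(\alpha^*)u$. Then

$$F'(\beta)-F'(\alpha^*)=\tfrac12F''(\alpha^*)(\Gamma_ee)+o(\|e\|^2).$$

By polarization, the gain is two unless $\Gamma_u\Gamma_v=0$ for all $u,v$. In $\mathbb R^d$ that identity forces $\operatorname{tr}\Gamma_u=0$, so the gain is two wherever the gradient of $\det F'$ is nonzero. If $F$ is a gradient and $F'$ is positive definite, then $\Gamma_u$ is self-adjoint for the inner product given by $F'(\alpha^*)$. In that case the gain is two wherever $F''\ne0$.

(d) Theorem 2.1 limits the one-step estimate that can be guaranteed from the order of $\varphi$ alone, which is the kind of estimate studied in [1,2]. A particular $\varphi$, or a particular sequence, can do better, as Example 3.1 shows. We do not settle whether, for smooth systems in $\mathbb R^d$, Newton's sequences can have order above $d+1$ at generic solutions without terminating.

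## 3 Numerical examples

The two inner steps considered in [1, Remark 2.2(g)] are

$$\begin{aligned}\varphi_5(\alpha,\beta)&=\alpha-2(F'(\alpha)+F'(\beta))^{-1}(F(\alpha)-y),\\ \varphi_6(\alpha,\beta)&=\beta-F'(\alpha)^{-1}[2I-F'(\beta)F'(\alpha)^{-1}](F(\beta)-y).\end{aligned}$$

They are indexed here by the classical order of the resulting method (1.2).

*Example 3.1* Let $d\ge2$ and identify $\mathbb R^d$ with the polynomials of degree less than $d$. In (2.7) and (2.8) take

$$\ell(t)x=x(t),\qquad b=0,\qquad c=0,\qquad \xi(s)=-k_s,\qquad k_s(t)=\frac{(t-s)^{d-1}}{(d-1)!}.$$

This is the operator of Theorem 2.3 for $u^{(d)}=\max\{u,0\}$. Here $\alpha^*$ is any polynomial having a zero $\theta^*$ with positive slope, and $\theta(x)$ is the nearby zero of $x$. For $\alpha$ near $\alpha^*$ with $\delta=\theta(\alpha)-\theta^*\neq0$, we claim the following.

| Method | $\lVert\alpha^+-\alpha^*\rVert\asymp$ | $\theta(\alpha^+)-\theta^*\asymp$ | Exact order of the sequence |
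|---|---|---|---|
| Newton | $\delta^2$ | $\delta^{d+1}$ | $d+1$ |
| (1.2) with $\varphi_5$ | $\delta^{2d+2}$ | $\delta^{(d+1)^2}$ | $(d+1)^2$ |
| (1.2) with $\varphi_6$ | $\delta^{4d+2}$ | $\delta^{d^2+4d+1}$ | $d^2+4d+1$ |

The last column follows from the two before it, and the first row was proved in Theorem 2.3. We prove the other two rows.

**Rescaling.** By translation, homogeneity and affine invariance, we may assume that $\theta^*=0$, $M(0)=I$ and $\alpha^*(t)=t+O(t^2)$. Then $y=\alpha^*$, and $\theta(x)=-x(0)(1+o(1))$ as $x\to\alpha^*$.

Put $\hat x(\tau)=x(\delta\tau)/\delta$ and $\varepsilon=\delta^d$. Let $\hat M(\sigma)$ be $M(\delta\sigma)$ in these coordinates. Equation (2.7) becomes $\hat M'=-\varepsilon\hat Mk_\sigma\ell(\sigma)$. Hence, for $|\sigma|\le1$,

$$(\hat M(\sigma)-I)f=-\varepsilon\int_0^\sigma\big(k_s+O(\varepsilon\sigma)\big)f(s)\,ds. \tag{3.1}$$

Let $Jf=\int_0^1k_sf(s)\,ds$, and let $A,B$ be the rescaled operators $F'(\alpha),F'(\beta)$. As $\alpha\to\alpha^*$ we have $\hat\alpha^*\to\tau$ and $\hat\alpha\to\tau-1$. Moreover,

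$$A=I-\varepsilon J+O(\varepsilon^2),\qquad z:=\hat\beta-\hat\alpha^*=(A^{-1}-I)\hat\alpha^*=\varepsilon(J\tau+o(1)).$$

Since $\theta(\beta)/\delta\asymp\varepsilon$, (3.1) gives $B=I+O(\varepsilon^2)$. Put $\kappa=\theta(\gamma)/\theta(\beta)$.

**The step $\varphi_5$.** Here $\hat\gamma=\hat\beta-(A+B)^{-1}(A-B)(\hat\alpha-\hat\beta)$. Therefore

$$\hat\gamma-\hat\alpha^*=\varepsilon\big(J(\tau-\tfrac12)+o(1)\big).$$

Since $(J1)(0)/(J\tau)(0)=(d+1)/d$, we obtain $\kappa\to(d-1)/(2d)$. In particular, $\theta(\gamma)\asymp\delta^{d+1}$.

**The step $\varphi_6$.** The rescaled residual at $\beta$ is $z+(B-I)\hat\beta$. Between $0$ and $\theta(\beta)/\delta$, each of $\hat\beta(s)$, $z(s)$ and $k_s(0)$ is $O(\varepsilon)$. By (3.1), both $(B-I)\hat\beta$ and $(B-I)z$ are $O(\varepsilon^3)$, and their values at $\tau=0$ are $O(\varepsilon^4)$. The identity

$$A^{-1}(2I-BA^{-1})=I-(I-A^{-1})^2-A^{-1}(B-I)A^{-1}$$

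gives

$$\hat\gamma-\hat\alpha^*=(I-A^{-1})^2z-(B-I)\hat\beta+(B-I)z+O(\varepsilon^4).$$

This polynomial is $O(\varepsilon^3)$, and its value at $0$ is $\varepsilon^3((J^3\tau)(0)+o(1))$. By Fubini's theorem,

$$(J^3\tau)(0)=\frac1{(d-1)!}\int_0^1(J\tau^{d-1})(s)\,(J\tau)(s)\,ds .$$

For odd $d$, both factors are positive. For even $d$, both are increasing. They also have negative means, because for even $d$ and strictly increasing $f$,

$$\int_0^1(Jf)(t)\,dt=\frac12\int_0^1\!\!\int_0^1k_s(t)(f(s)-f(t))\,ds\,dt<0.$$

Chebyshev's integral inequality then makes $(J^3\tau)(0)$ positive in this case too. Hence $\theta(\gamma)\asymp\delta^{3d+1}$ and $\kappa\to0$.

**The correction.** In both cases, the norm of $\hat\gamma-\hat\alpha^*$ is comparable to its value at $0$, and $\theta(\beta)=o(\delta)$. Therefore

$$\gamma(t)-\alpha^*(t)=-\theta(\gamma)(1+o(1))\qquad\text{uniformly for }|t|\le|\theta(\beta)|.$$

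Now rescale by $\delta_1=\theta(\beta)$ in place of $\delta$. On $[-1,1]$ we have $\hat\gamma-\hat\alpha^*=-\kappa(1+o(1))$ and $\hat\gamma(s)=(s-\kappa)(1+o(1))$. The last substep of (1.2) reads

$$\hat M(1)(\hat\alpha^+-\hat\alpha^*)=(\hat M(1)-I)(\hat\gamma-\hat\alpha^*)-(\hat M(\kappa)-I)\hat\gamma .$$

By (3.1),

$$\hat\alpha^+-\hat\alpha^*=\delta_1^d\,\kappa\left(\int_0^1k_s\,\omega(s)\,ds+o(1)\right),$$

where $\omega(s)=\min\{1,2ds/(d-1)\}$ for $\varphi_5$ and $\omega=1$ for $\varphi_6$. The integral has nonzero constant term and nonzero coefficient of $\tau^{d-1}$. Undoing the scaling multiplies the coefficient of $\tau^j$ by $\delta_1^{1-j}$. Consequently,

$$\|\alpha^+-\alpha^*\|\asymp\theta(\beta)\,\theta(\gamma),\qquad \theta(\alpha^+)\asymp\theta(\beta)^d\,\theta(\gamma).$$

These estimates prove the table. For $d=2$, the COC of the two methods tends to $9$ and $13$ instead of $5$ and $6$, for an open set of right-hand sides.

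*Example 3.2* For the operator of Example 1.1, start Newton's method at $\alpha_0=1+i/10$. Then $\tan\arg\alpha_n=(-1)^n10^{-3^n}$ exactly. To two digits, the errors for $n=1,2,3,4$ are

$$1.5\cdot10^{-2},\qquad1.5\cdot10^{-6},\qquad1.5\cdot10^{-18},\qquad1.5\cdot10^{-54}.$$

The gain is $3$ at every point. By Theorem 2.1, no $C^3$ planar system has a larger finite gain throughout an open set.

*Example 3.3* The operator

$$F(x)(s)=x(s)-5s\int_0^1t\,x(t)^3\,dt$$

on $C[0,1]$, used in [1, Example 3.1], has nonlinear rank one. Its second derivative is

$$F''(x)(u,v)(s)=-30s\int_0^1t\,x(t)u(t)v(t)\,dt.$$

Let $\alpha^*\ne0$ be a point where $F'$ is invertible. For suitable $e$, the vector $\Gamma_ee$ is a nonzero multiple of the function $s$, which $F''(\alpha^*)$ does not annihilate. By Remark 2.5(c), the gain at $\alpha^*$ is exactly $2$.

At the test solution $\alpha^*=0$ of [1], we have $\beta=-10\left(\int_0^1t\,\alpha(t)^3dt\right)F'(\alpha)^{-1}s$. Since $F'(\beta)-I$ is quadratic in $\beta$, the gain there is $6$. The test solution is thus the only exceptional one for this operator.
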